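# Nonlearnable Visual Concepts with Constrained Templates

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Shvaytser's nonlearnability lemma says that a template matching rule with very rare counterexamples cannot be learned from positive examples, provided that every picture is allowed as a template. Here this proviso is removed. For binary pictures, and for any rule that treats all pixel positions alike, an arbitrary family of $M$ templates of equal area requires at least $M^\theta$ positive examples, up to a factor polynomial in the resolution. The exponent $\theta$ is the contrast between the inside and the outside of the template in the commonest counterexamples of a chosen brightness. In general it cannot be increased. When $\theta$ is bounded away from zero, as in approximate matching with a fixed threshold, polynomially many examples suffice if and only if the family has polynomial size. A version with a weaker exponent is proved for a fixed number of gray levels, when each level covers a constant fraction of the template and the commonest counterexamples separate the levels.**

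*Index Terms*—**Entropy, learnability, positive examples, template matching, visual concepts.**

## I. Introduction

A designer who finds that a class of visual concepts cannot be learned will usually try a smaller class. If the concepts are described by templates, it is natural to require that the template be connected, or convex, or taken from a catalog of plausible shapes. In this paper we ask how much such constraints can help when only positive examples are available.

Consider the rule that accepts a picture if more than 90% of the black pixels of an unknown template are black in the picture. Shvaytser [13] showed that it is nonlearnable from positive-only examples in the sense of Valiant [14]. His tool is a lemma that applies whenever counterexamples exist but are very rare among the pictures of some brightness. The lemma assumes that all templates are allowed, so it shows that constraints are needed without showing which ones suffice.

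We show that for this rule only the number of remaining templates decides. Whatever their shapes, $M$ templates require at least $M^{1/10}$ examples, up to a polynomial factor, and $O(M)$ examples suffice for fixed accuracy and confidence. This follows from a theorem about arbitrary matching rules and arbitrary families of templates, which contains the lemma of [13] as the case without constraints.

The lemma rests on a criterion for classes closed under permutations of variables [12]. Natarajan [11] and Kivinen [10] characterized the sample size for general classes by a combinatorial parameter, recalled in Section II. Recent work treats membership queries [7] and proper learning [2]. These characterizations leave the parameter to be estimated in each case. For threshold rules with all templates allowed, its value is given by set-pair theorems of Füredi [6] and of Alon, Jin, and Sudakov [1], whose lower bounds use specially chosen templates. A recent inequality [15] bounds the size of any class in terms of its stars and thresholds, but its exponent grows with the VC dimension. Our exponent depends on the rule and the template area, and the family need have no symmetry. We know of no earlier bound of this kind for general matching rules.

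Definitions and known results are given in Section II. Section III describes three situations in which constraints do help. The main theorem and its applications are in Section IV, and Section V deals with gray levels.

## II. Preliminary Definitions

Let $n\ge2$ and $N=n^2$. A binary $n\times n$ picture is identified with its set of black pixels. A *concept* is a set of pictures. It *accepts* its members and *rejects* the other pictures, its *counterexamples*.

An algorithm *learns a class from $N^+$ positive examples* if the following holds for every target concept in the class and every distribution on that concept. Given $N^+$ independent examples, with probability at least $1-\delta$ the algorithm outputs a subset of the target that misses probability mass less than $\epsilon$. Our lower bounds hold regardless of running time and representation. Our upper bounds concern the number of examples, unless time is mentioned.

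### A. Matching Rules

A *matching rule* assigns a concept $h(\lambda)$ to each template picture $\lambda$, so that
$$x\in h(\lambda)\iff \pi x\in h(\pi\lambda)$$
for every permutation $\pi$ of the pixels. Equivalently, the label of $x$ is an arbitrary function of the *area* $d=|\lambda|$, the number $m=|x|$, and the *overlap* $t=|\lambda\cap x|$. This symmetry is implicit in the proof in [13]. Some such assumption is needed, since a rule that ignores its template defines a single concept.

Let $0<d<N$ and $d'=N-d$. The number of pictures with $m$ black pixels and overlap $t$ is
$$Q_t=\binom dt\binom{d'}{m-t}.$$
Their *contrast* is the difference between their average values inside and outside the template:
$$\left|\frac td-\frac{m-t}{d'}\right|=\frac{|tN-dm|}{dd'}.$$

Let $\rho=\rho(d,m)$ be the fraction of the pictures with $m$ black pixels that are rejected. If $\rho>0$, choose a rejected overlap with the largest $Q_t$, and let $\theta=\theta(d,m)$ be its contrast. Ties may be broken arbitrarily. If all counterexamples with $m$ black pixels have contrast at least $\gamma$, then $\theta\ge\gamma$.

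In this notation the result of [13] is as follows.

*Shvaytser's Lemma:* Suppose that all templates are allowed. If for some $d(n),m(n)$ we have $\rho>0$ and $n^\alpha\rho\to0$ for every $\alpha$, then the class is nonlearnable from polynomially many positive examples.

### B. A Learnability Criterion

Let $\Lambda$ be a family of templates. Learning $\Lambda$ means learning the class $\{h(\lambda):\lambda\in\Lambda\}$. A *star* of size $s$ consists of templates $\lambda_1,\dots,\lambda_s\in\Lambda$ and pictures $x_1,\dots,x_s$ such that $h(\lambda_i)$ rejects $x_j$ exactly when $i=j$. Let $s(\Lambda)$ be the largest size of a star. It equals the VC dimension of the class of all intersections of concepts. The following criterion is known [10], [11]; see also [7].

*Lemma 1:* Let $s=s(\Lambda)$, $\epsilon\le1/4$, and $\delta\le1/3$. Learning $\Lambda$ requires at least $(s-6)/(64\epsilon)$ positive examples, and $O((s\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ suffice.

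*Proof:* For the upper bound, output the intersection of all concepts that accept the examples, and apply the VC bound of [3].

For the lower bound assume $s\ge6$, and put $k=s-2$. Take the target $h(\lambda_J)$ with $J$ uniform in $\{2,\dots,s\}$. Give $x_1$ probability $1-4\epsilon$, and spread the rest evenly over the other $k$ accepted pictures of the star.

If $N^+\le k/(64\epsilon)$, then with probability at least $3/4$ at most $k/4$ examples differ from $x_1$. Given such a sample, $J$ is uniform among at least $3k/4+1$ indices. A successful output rejects $x_J$, and rejects fewer than $k/4+1$ of $x_2,\dots,x_s$. Since $k\ge4$, this has conditional probability at most $1/2$. Thus the algorithm fails with probability at least $3/8>\delta$. □

### C. Some Estimates

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. Shearer's inequality [4] is used in the following form. Let $\lambda$ be a random set, and let $Z$ contain each pixel with probability $\theta$, independently of the other pixels and of $\lambda$. Then
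$$H(\lambda\cap Z\mid Z)\ge\theta H(\lambda).\tag{1}$$

By Stirling's formula, if an integer $k$ and a real $y$ in $[0,N]$ differ by at most 2, then
$$\ln k!=y\ln y-y+O(\ln N).\tag{2}$$
Consequently, if $0\le\omega\le1$, and the integers $0\le i\le d$ and $0\le j\le d'$ are within 1 of $\omega d$ and $\omega d'$, then
$$\ln\binom{i+j}{i}=\omega\ln\binom Nd+O(\ln N).\tag{3}$$
The constants in (2) and (3) are absolute.

Finally, suppose that $d,d'\ge\gamma N$. For a uniformly random picture with $m$ black pixels, Hoeffding's inequality for sampling without replacement [8] gives
$$\Pr(\text{contrast}\ge\eta)\le2\exp(-2\eta^2\gamma^3N).\tag{4}$$

## III. Learnable Families of Templates

The following cases mark the limits of any nonlearnability theorem for constrained templates.

### A. Small Families

Clearly $s(\Lambda)\le|\Lambda|$, so a family of polynomial size is learnable from polynomially many examples. The algorithm of Lemma 1 runs in polynomial time if the family can be listed, and the rule evaluated, in polynomial time.

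### B. Templates in a Window

Let $1\le u\le d$, and consider the rule that rejects $x$ when at least $u$ pixels of $\lambda$ are white in $x$. For $m=N-u$ we have
$$\rho=\binom du\Big/\binom Nu,\qquad\theta=u/d.\tag{5}$$

Let $\Lambda$ consist of all templates of area $d$ inside a window of $w$ pixels. Given a star, choose for each $i$ a set $U_i\subseteq\lambda_i\setminus x_i$ of size $u$. If $U_i=U_j$ then $h(\lambda_j)$ rejects $x_i$, so $i=j$. Hence
$$s(\Lambda)\le\binom wu.\tag{6}$$

Take $d=\lceil\ln N\rceil$, $u=\lceil\sqrt d\rceil$, and $w=\lfloor N^{1/u}\rfloor$. The rule satisfies the condition on $\rho$ in Shvaytser's lemma. Yet $s(\Lambda)\le N$, while $|\Lambda|=N^{(1-o(1))/\theta}$ is superpolynomial. Thus a large family can be learnable when $\theta\to0$.

### C. Weakly Correlated Templates

*Lemma 2:* Fix $\gamma>0$ and let $d,d'\ge\gamma N$. Suppose that for every $m$ with $\rho(d,m)>0$, all pictures with $m$ black pixels and contrast below $\gamma$ are rejected. Then some family of $2^{\Omega(N)}$ templates of area $d$ has $s(\Lambda)\le1+2/\gamma^4$.

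*Proof:* By (4), we can greedily choose $2^{\Omega(N)}$ templates, each having contrast less than $\gamma^4/2$ with respect to every other.

Let $v_\lambda$ be the indicator vector of $\lambda$, centered and scaled to unit length. Then $|\langle v_\lambda,v_\mu\rangle|$ is the contrast of $\mu$ with respect to $\lambda$. Also, $|\langle v_\lambda,1_x\rangle|$ is $\sqrt{dd'/N}$ times the contrast of $x$.

In a star of size $k+1$, the picture $x_1$ is rejected by one template and accepted by $k$ others. It therefore has contrast at least $\gamma$ with respect to each of these $k$ templates. Since $\|1_{x_1}\|\le\sqrt N$, summing their vectors with suitable signs gives
$$k^2\gamma^4\le\Big\|\sum\pm v_\lambda\Big\|^2\le k+k^2\gamma^4/2.$$
Hence $k\le2/\gamma^4$. □

## IV. Nonlearnable Families of Templates

*The Nonlearnability Theorem for Constrained Templates:* There is an absolute constant $K$ with the following property. Let $h$ be a matching rule, let $0<d<N$, and let $m$ be such that $\rho=\rho(d,m)>0$. Put
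$$\theta=\theta(d,m),\qquad\kappa=\frac{\ln(1/\rho)}{\ln\binom Nd}.$$
Then every nonempty family $\Lambda$ of templates of area $d$ satisfies
$$s(\Lambda)\ge n^{-K}\,|\Lambda|^{\max(\theta,\kappa)}.\tag{7}$$
In particular, if $|\Lambda|^{\max(\theta,\kappa)}$ is not polynomially bounded in $n$, then $\Lambda$ is nonlearnable from polynomially many positive examples.

When $\Lambda$ contains all templates of area $d$ we have $|\Lambda|^\kappa=1/\rho$, and Shvaytser's lemma follows.

The proof builds a counterexample by copying the template on a fraction $\theta$ of the pixels and filling the rest with a background that is almost independent of the template. This is a version, with exact pixel counts, of the familiar simulation of a noisy channel by an erasure channel. Many templates then share one background while differing on the copied pixels, and these yield a star.

### A. Proof of the Theorem

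Exchanging black and white in all templates, or in all pictures, preserves $\rho$, contrasts, and stars. We may therefore assume that $d\le d'$, and that the counterexamples defining $\theta$ are at least as black inside the template as outside.

Let such a counterexample have $a$ black and $b$ white pixels inside the template, and $c$ black and $f$ white pixels outside. Put $\beta=c/d'$ and $\zeta=b/d$. Then $\theta+\beta+\zeta=1$, and
$$a=(\theta+\beta)d,\qquad b=\zeta d,\qquad c=\beta d',\qquad f=(\theta+\zeta)d'.$$
Let $r=\lceil\theta d\rceil$ and $r'=\lceil\theta d'\rceil$. Since $a$ and $f$ are integers, $r\le a$ and $r'\le f$.

*Lemma 3:* If $1\le j<\theta d$, then the pictures with $m$ black pixels and overlap $a-j$ are accepted.

*Proof:* We have
$$\frac{Q_{a-j}}{Q_a}=\prod_{i=1}^j\frac{(a-j+i)(f-j+i)}{(b+i)(c+i)}.$$
Let $R=d'/d\ge1$. Since $a-j>\beta d$,
$$R(a-j+i)>c+i.$$
Since $f=R(b+\theta d)$ and $i\le j<\theta d$,
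$$f-j+i>Rb+(R-1)\theta d+i\ge R(b+i).$$
Thus every factor exceeds 1, and $Q_{a-j}>Q_a$. But $Q_a$ is the largest count of any rejected overlap. □

Now let $\lambda$ be uniform in $\Lambda$. Given $\lambda$, choose independently and uniformly a set $S$ of $r$ of its black pixels and a set $S'$ of $r'$ of its white pixels.

*Lemma 4:* $I(\lambda;S,S')\ge\theta\ln|\Lambda|-O(\ln N)$.

*Proof:* List the black pixels of $\lambda$ in random order as $X_1,\dots,X_d$, and independently list the white ones as $X'_1,\dots,X'_{d'}$. Let $F(i,j)$ be the entropy of $(X_1,\dots,X_i,X'_1,\dots,X'_j)$, and let $G(i,j)$ be its mutual information with $\lambda$. Then
$$G(i,j)=F(i,j)+\ln(d-i)!+\ln(d'-j)!-\ln(d!\,d'!).\tag{8}$$
The order of the listed pixels says nothing further about $\lambda$, so $G(r,r')=I(\lambda;S,S')$.

The function $F$ is nondecreasing in each variable. It is also concave in each variable. Indeed, $F(i+1,j)-F(i,j)$ is the entropy of $X_{i+1}$ given $X_1,\dots,X_i,X'_1,\dots,X'_j$. Dropping $X_1$ from the condition cannot decrease this entropy, and by exchangeability the result is $F(i,j)-F(i-1,j)$. The same argument applies to $j$.

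Take $Z$ as in (1), and let $k=|Z\cap\lambda|$ and $k'=|Z\setminus\lambda|$. These are binomial variables with means $\theta d$ and $\theta d'$. Because all templates have the same area, $k$, $k'$, and $\lambda$ are independent. Given all three, the sets $Z\cap\lambda$ and $Z\setminus\lambda$ are independent and uniform. Hence
$$E\,G(k,k')=I(\lambda;Z\cap\lambda,Z\setminus\lambda)=H(\lambda\cap Z\mid Z)\ge\theta\ln|\Lambda|.$$

It remains to compare $E\,G(k,k')$ with $G(r,r')$. Jensen's inequality and monotonicity, applied to one variable at a time, give
$$E\,F(k,k')\le F(r,r').$$
Let $U=d-k$ and $\mu=EU$. If $\mu>0$, the inequality $\ln y\le y-1$ gives
$$E(U\ln U)-\mu\ln\mu\le\operatorname{Var}(U)/\mu\le1.$$
If $\mu=0$ the left side is zero. Since $|d-r-\mu|\le1$, (2) yields
$$E\ln(d-k)!\le\ln(d-r)!+O(\ln N),$$
and likewise for $d'-k'$. By (8), $G(r,r')\ge E\,G(k,k')-O(\ln N)$. □

*Proof of the Theorem:* Put $Y=S\cup S'$. Given $\lambda,S,S'$, choose uniformly a set $V$ disjoint from $Y$, with $a-r$ pixels in $\lambda$ and $c$ pixels outside $\lambda$. This is possible because $r\le a$ and $r'\le f$. Call $\Phi=(Y,V)$ the *frame*.

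We first show that the frame says little about $\lambda$. Given $\lambda$, it is uniform over
$$A=\frac{d!}{r!\,(a-r)!\,b!}\cdot\frac{d'!}{r'!\,c!\,(f-r')!}$$
values. The total number of pairs of disjoint sets of these sizes is
$$B=\frac{N!}{(r+r')!\,(a-r+c)!\,(b+f-r')!}.$$
Therefore
$$\frac AB=\binom{r+r'}{r}\binom{a-r+c}{c}\binom{b+f-r'}{b}\Big/\binom Nd.\tag{9}$$
Estimate (3) applies to the three factors in the numerator, with $\omega=\theta,\beta,\zeta$ respectively. These numbers sum to 1, so
$$I(\lambda;\Phi)\le\ln(B/A)=O(\ln N).$$

The pair $(S,\Phi)$ determines $S'$. By Lemma 4,
$$H(S\mid\Phi)\ge I(\lambda;S,\Phi)-I(\lambda;\Phi)\ge\theta\ln|\Lambda|-O(\ln N).$$
Thus some frame $(Y,V)$ occurs together with at least $|\Lambda|^\theta N^{-O(1)}$ different sets $S$.

Suppose that $\theta>0$. These sets are then nonempty, so at least a fraction $1/N$ of them share a pixel. Denote the sets that do by $S_1,\dots,S_s$. For each $i$, choose a template $\lambda_i$ that occurs together with $(Y,V)$ and $S_i$, and put
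$$x_i=S_i\cup V.$$
Every $x_i$ has $a+c=m$ black pixels. Since $\lambda_i\cap Y=S_i$ and $|\lambda_i\cap V|=a-r$,
$$|\lambda_i\cap x_j|=a-(r-|S_i\cap S_j|).$$
For $i=j$ this is the rejected overlap $a$. For $i\ne j$ we have
$$1\le r-|S_i\cap S_j|\le r-1<\theta d,$$
and the overlap is accepted by Lemma 3. We have found a star, so
$$s(\Lambda)\ge|\Lambda|^\theta N^{-O(1)}.$$
For $\theta=0$ the same bound holds because $s(\Lambda)\ge1$.

Finally,
$$\rho\ge Q_a\Big/\binom Nm=\binom{a+c}{c}\binom{b+f}{b}\Big/\binom Nd.$$
The two factors in this numerator are at least as large as the last two in the numerator of (9). By (3),
$$\ln(1/\rho)\le\theta\ln\binom Nd+O(\ln N).$$
If $\kappa>\theta$, it follows that $|\Lambda|^{\kappa-\theta}\le\binom Nd^{\kappa-\theta}\le N^{O(1)}$. All the constants are absolute, which proves (7). □

*Corollary 1:* Fix $\gamma>0$. Suppose that for every $n$ and every $0<d<N$ there is an $m$ with $\rho(d,m)>0$ and $\theta(d,m)\ge\gamma$. Then a sequence of families $\Lambda_n$, with templates of any areas, is learnable from polynomially many positive examples if and only if $|\Lambda_n|$ is polynomially bounded.

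*Proof:* Some area $0<d<N$ is shared by at least $(|\Lambda_n|-2)/N$ templates. Apply (7) to them and use Lemma 1. The other direction is Section III-A. □

### B. Nonlearnability of Approximately Forbidden Templates

Fix $0<\tau\le1$. Consider the rule that rejects a picture when its correlation coefficient with the template is at least $\tau$. (Take the coefficient to be zero if either picture is constant.) For $m=d$ the coefficient is $(tN-d^2)/(dd')$, whose absolute value is the contrast. The template itself is rejected, so $\rho>0$ and $\theta\ge\tau$.

Thus any $M\ge3$ templates contain a star of size $M^\tau n^{-O(1)}$, and Corollary 1 applies. The same holds if correlations of at most $-\tau$ are also rejected.

### C. Nonlearnability of Approximate Matching Under Constraints

Fix $0<z<1$, and accept $x$ when $|\lambda\cap x|>z|\lambda|$. In [13] this rule is treated for unconstrained templates whose area is either a fixed fraction of the picture, or unbounded and at most logarithmic.

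It is the rule of Section III-B with $u=d-\lfloor zd\rfloor$, so (5) gives $\theta\ge1-z$ for every area. Every family of $M\ge3$ templates therefore satisfies
$$M^{1-z}\,n^{-O(1)}\le s(\Lambda)\le M.\tag{10}$$
A proposed constraint can now be tested by counting.

- *Connected templates* require $2^{\Omega(n^2)}$ examples. Blacken the first column and every odd row, and choose the other pixels freely.
- *Convex templates*, meaning the grid points of convex regions, require $2^{\Omega(n^{2/3})}$ examples. The grid contains $\Omega(n^{2/3})$ points in strictly convex position [9], and the hulls of their subsets give distinct templates.
- *Unions of $k\le n$ axis-parallel rectangles* are learnable from polynomially many examples if and only if $k$ is bounded. There are at most $n^{4k}$ such templates, and placing one segment in each of $k$ rows gives at least $n^k$.

The exponent in (10) is optimal for every $z$. Take all templates of area $d=\lceil\ln N\rceil$. Their number is $M=N^{(1-o(1))d}$, which is superpolynomial, while (6) gives
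$$s(\Lambda)\le N^u=M^{1-z+o(1)}.$$
In particular, no positive constant can be added to the exponent in (7).

### D. A Converse

Say that a rule *ignores contrasts below $\gamma$* at area $d$ if, for each $m$, all pictures with $m$ black pixels and contrast below $\gamma$ get the same label. For such rules and large templates, the rarity of counterexamples decides whether any large family can be learned.

*Corollary 2:* Fix $\gamma>0$, let $d,d'\ge\gamma N$, and suppose that the rule ignores contrasts below $\gamma$ at area $d$. For large $n$, exactly one of the following holds for templates of area $d$.

a) For some $m$, $0<\rho\le2^{-\Omega(N)}$. Every nonempty family has $s(\Lambda)\ge n^{-K}|\Lambda|^\gamma$.

b) For every $m$, either $\rho=0$ or $\rho\ge1-2^{-\Omega(N)}$. Some family of size $2^{\Omega(N)}$ has $s(\Lambda)=O(1)$.

*Proof:* Suppose that for some $m$ there are counterexamples and all have contrast at least $\gamma$. Then (4) and (7) give a). Otherwise, for every $m$ with $\rho>0$, some picture of contrast below $\gamma$ is rejected, and hence all such pictures are. Then (4) and Lemma 2 give b). □

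## V. Gray Level Pictures

Let pixels take $q\ge2$ values. A matching rule now depends on the *table* $T$ in which $T_{ij}$ counts the pixels of value $i$ in the template and $j$ in the picture. Stars and Lemma 1 are unchanged.

Fix a template histogram $(d_i)$ and a picture histogram. Given a template, a table with these margins is realized by
$$A(T)=\prod_i d_i!\Big/\prod_{i,j}T_{ij}!$$
pictures. Suppose that some such table is rejected. Let $J$ be a rejected one with the largest $A(J)$, and put $W_i(j)=J_{ij}/d_i$.

*The Nonlearnability Theorem for Gray Levels:* Suppose that $d_i\ge\gamma N$ for all $i$, where $\gamma>0$. Suppose also that for each ordered pair $i\ne i'$ there is a value $j=j(i,i')$ with
$$W_i(j)\ge W_{i'}(j)+\gamma.$$
Then every nonempty family $\Lambda$ of templates with histogram $(d_i)$ satisfies $s(\Lambda)\ge n^{-K'}|\Lambda|^{\sigma}$, where $K'$ and $\sigma>0$ depend only on $q$ and $\gamma$.

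*Proof:* Write $M=|\Lambda|$, $s=s(\Lambda)$, $A=A(J)$, and
$$L=(N+1)^{q^2},\qquad D=\frac2{\gamma^2}\ln(2sL^2),\qquad\eta=\frac{\gamma^2}{q^2}.$$
It suffices to show that $M\le(sL)^{O(1)}$. If $D>\eta N/4$ this follows from $M\le q^N$. We therefore assume that $D\le\eta N/4$. Since $D\ge1$, we have $D+1\le\eta N/2$.

*1) Many templates are close to one template.* Let $X_\lambda$ be the set of the $A$ pictures that have table $J$ with $\lambda$. Take a minimal subfamily whose counterexamples cover $\bigcup_{\lambda\in\Lambda}X_\lambda$. Each member rejects a picture that the others accept, so the subfamily forms a star. Each member rejects at most $LA$ pictures with the chosen histogram. Hence $|\bigcup X_\lambda|\le sLA$.

By the Cauchy–Schwarz inequality, $\sum_{\lambda,\mu}|X_\lambda\cap X_\mu|\ge M^2A/(sL)$. Thus some $\mu\in\Lambda$ satisfies
$$\sum_\lambda\frac{|X_\lambda\cap X_\mu|}A\ge\frac M{sL}.\tag{11}$$

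Let $P_\lambda$ be the distribution on pictures that draws each pixel $p$ independently from $W_{\lambda_p}$. All pictures of $X_\lambda$ have the same probability under $P_\lambda$. This probability does not depend on $\lambda$, and it is at least $1/(LA)$ by the standard bound for a type class [5].

Different rows $W_i$ have variation distance at least $\gamma$, so
$$\sum_j\sqrt{W_i(j)W_{i'}(j)}\le\sqrt{1-\gamma^2}\qquad(i\ne i').$$
If $\lambda$ and $\mu$ differ in $k$ pixels, it follows that
$$\frac{|X_\lambda\cap X_\mu|}A\le L\sum_x\sqrt{P_\lambda(x)P_\mu(x)}\le L\exp(-\gamma^2k/2).$$
Templates with $k>D$ contribute at most $M/(2sL)$ to (11). Hence at least $M/(2sL)$ templates differ from $\mu$ in at most $D$ pixels.

*2) The differences can be confined to zones.* For each ordered pair $i\ne i'$, choose a zone $Y_{ii'}$ of $\lfloor\eta N\rfloor$ pixels on which $\mu$ has value $i$. Choose the zones uniformly at random, subject to being disjoint.

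Say that $\lambda$ *fits* if every pixel with $\mu_p=i$ and $\lambda_p=i'\ne i$ lies in $Y_{ii'}$. A template from step 1 fits with probability at least
$$\left(\frac{\lfloor\eta N\rfloor-D}{N}\right)^D\ge(\eta/2)^D.$$
Fix zones for which at least this fraction fit. Group the fitting templates by their numbers of changed pixels in each zone. Some group $\Lambda'$ has
$$|\Lambda'|\ge\frac{M(\eta/2)^D}{2sL^2}.\tag{12}$$

*3) The group forms a star.* For $\lambda\in\Lambda'$, define $x_\lambda$ on $Y_{ii'}$ to be $j(i,i')$ where $\lambda$ has value $i$, and $j(i',i)$ where $\lambda$ has value $i'$. The zones contribute the same partial table for every $\lambda\in\Lambda'$. Its total is at most $q^2\eta N=\gamma^2N$, and it uses only cells in which $J$ is at least $\gamma^2N$.

Outside the zones all templates in $\Lambda'$ equal $\mu$. We can therefore complete the pictures $x_\lambda$ by one common background, so that every pair $(\lambda,x_\lambda)$ has the rejected table $J$.

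Let $\lambda'\ne\lambda$ be in $\Lambda'$. In each zone the two templates have the same histogram. Hence the table of $(\lambda',x_\lambda)$ arises from $J$ by at least one and at most $D$ moves of the following form. With $j=j(i,i')$ and $j'=j(i',i)$, subtract 1 from cells $(i,j)$ and $(i',j')$, and add 1 to cells $(i',j)$ and $(i,j')$. Such a move multiplies $A(T)$ by
$$\frac{T_{ij}/d_i}{(T_{i'j}+1)/d_{i'}}\cdot\frac{T_{i'j'}/d_{i'}}{(T_{ij'}+1)/d_i}.$$
Every entry stays within $D$ of its value in $J$, and $(D+1)/d_i\le\gamma/8$ for all $i$. By the separation assumption, both factors exceed 1. The final table has $A(T)>A(J)$, and so it is accepted.

Thus $|\Lambda'|\le s$, and (12) gives $M\le2s^2L^2(2/\eta)^D=(sL)^{O(1)}$. □

*Example:* Let the levels be $1,\dots,q$, let $q$ divide $n$, and take both histograms to be uniform. Reject $x$ when $\sum_p(\lambda_p-x_p)^2\le\tau N$, where $\tau$ is fixed and $0<\tau<(q^2-1)/6$.

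By (2) and the strict concavity of entropy, $J/N$ converges to the distribution of largest entropy with uniform margins and $E(i-j)^2\le\tau$. This distribution has the form $u_iv_j\exp(\xi ij)$ with $u_i,v_j>0$. Here $\xi>0$, because independent levels have $E(i-j)^2=(q^2-1)/6$. Its rows are therefore distinct, and the theorem applies with a fixed $\gamma$ for all large $n$. Under this rule, a family of templates with uniform histograms is learnable from polynomially many positive examples if and only if it has polynomial size.

## VI. Concluding Remarks

The obstacle to learning found in [13] does not depend on allowing unnatural templates. For binary rules whose counterexamples at some brightness have contrast bounded away from zero, it is present in every family of superpolynomial size. A designer who uses such a rule must reduce the templates to a polynomial list, or change the terms of the problem by obtaining counterexamples, asking queries, or assuming something about the distribution.

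Two questions remain. When the contrast tends to zero our bound still holds, and the window family of Section III-B shows that its dependence on $|\Lambda|$ is right in general. It does not, however, decide the learnability of every particular family. For gray levels we have not found the best exponent, nor treated rules that fail to separate some of the levels.
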